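\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\restate}[2]{\par\medskip\noindent\textbf{#1 (restated).} \emph{#2}\par}

\title{A Short Proof of the Performance Gap Theorem\\ for Active Inference in POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active inference agents rank actions by expected free energy (EFE), which adds an information bonus to reward. The main theorem of \citet{wei2024} bounds the regret of the EFE policy, and of an open-loop policy without the bonus, against the Bayes optimal policy. We ask: \emph{how much analysis do these bounds require?} A single telescoping sum shows that the theorem's density ratio hypothesis forces both regrets to be zero. This proves the open-loop bound in all cases, and the EFE bound in every case in which it is true, including all discount factors $\gamma\ge 1/3$. For each $\gamma<1/3$, the EFE bound as originally stated has a counterexample. A second, equally short argument proves both bounds for $\gamma\ge 1/3$ without the density ratio hypothesis.
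\end{abstract}

\section{Introduction}
Active inference models an agent in a partially observable Markov decision process (POMDP) as a minimizer of expected free energy \citep{friston2017}. Equivalently, at belief $b$ the agent credits action $a$ with the reward
\begin{align}\label{eq:efe}
R^{EFE}(b,a)=\underbrace{R(b,a)}_{\text{Pragmatic value}}+\underbrace{IG(b,a)}_{\text{Epistemic value}}\,,
\end{align}
where $R$ measures how much it prefers the next observation and $IG$ how much it expects to learn from it. The standard agent plans in open loop, ignoring its own future belief updates. A Bayes optimal agent plans for those updates and uses no bonus.

\citet[Theorem 5.5]{wei2024} bounds the performance gap between these agents, both with and without the bonus. The proof splits the gap into three terms by extending a lemma of \citet{vemula2023} on mismatched models. It then compares open and closed-loop belief dynamics by induction over value iteration, once for each reward, using the concavity of information gain, Pinsker's inequality and the data processing inequality. This raises a question:

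\emph{Do the bounds require a comparison of the two belief dynamics at all?}

Our answer is that they do not:
\begin{center}
\emph{Under the hypotheses of the theorem, both performance gaps are zero.}
\end{center}
A policy with bounded density ratio relative to the Bayes optimal policy only takes optimal actions, so it earns the optimal return. What remains is to check that the bounds are non-negative. The open-loop bound always is. The EFE bound can be negative when $\gamma<1/3$, so the original statement needs a correction. We prove it, with its original constants, in every instance in which it holds.

The ingredients are classical. The telescoping sum is the one behind the performance difference lemma \citep{kakade2002}. That an occupancy measure supported on optimal actions is optimal is complementary slackness for the linear program of an MDP (\citealp{puterman1994}; see \citealp{guo2026} for a recent finite-horizon account). Our one entropy inequality is the non-negativity of risk plus ambiguity \citep{friston2017}. We prove these facts in the form needed. The contribution is the observation that they settle Wei's theorem and determine its range of validity. We know of no earlier proof other than the original one.

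\section{Background}
This section fixes notation for the setting of \citet{wei2024}. States, actions and observations range over finite sets, and logarithms are natural.

\subsection{Partially Observable Markov Decision Process}
A POMDP $M$ has transitions $P(s'|s,a)$, emissions $P(o|s)$, reward $R(s,a)$, initial state distribution $\mu$ and discount factor $\gamma\in(0,1)$. Let $R_{max}=\max_{s,a}|R(s,a)|<\infty$. For a belief $b$ over states, write
\begin{align*}
R(b,a)&=\sum_s b(s)R(s,a)\,, & P(s'|b,a)&=\sum_s P(s'|s,a)b(s)\,,\\
P(o'|b,a)&=\sum_{s'}P(o'|s')P(s'|b,a)\,, & b'(o',a,b)(s')&=\frac{P(o'|s')P(s'|b,a)}{P(o'|b,a)}\,.
\end{align*}
A policy $\sigma$ maps beliefs to distributions over actions. All policies are deployed in $M$ from the same initial belief $b_0$ (namely $\mu$, conditioned on an initial observation if there is one), and all update by $b_{t+1}=b'(o_{t+1},a_t,b_t)$. Only countably many beliefs can occur. The belief-action marginal and the return of $\sigma$ are
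\begin{align}\label{eq:return}
\begin{split}
d^\sigma_P(b,a)&=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_\sigma(b_t=b,\,a_t=a)\,,\\
J_M(\sigma)&=\sum_{t\ge0}\gamma^t\,\E_\sigma[R(b_t,a_t)]=\frac{1}{1-\gamma}\E_{d^\sigma_P}[R(b,a)]\,.
\end{split}
\end{align}

The optimal value function $V$ is the bounded solution of the Bellman equation \citep{kaelbling1998}:
\begin{align}\label{eq:bellman}
Q(b,a)=R(b,a)+\gamma\sum_{o'}P(o'|b,a)V(b'(o',a,b))\,,\qquad V(b)=\max_aQ(b,a)\,.
\end{align}
The \emph{Bayes optimal policy} $\pi$ selects actions with $Q(b,a)=V(b)$. Ties may be broken deterministically or at random.

\subsection{Active Inference}
Given a preference distribution $\tilde P$ over observations, the two terms of (\ref{eq:efe}) are defined by
\begin{align}\label{eq:terms}
\begin{split}
R(s,a)&=\sum_{s',o'}P(s'|s,a)P(o'|s')\log\tilde P(o')\,,\\
IG(b,a)&=\E_{P(o'|b,a)}\big[\KL[\,b'(o',a,b)\,\|\,P(s'|b,a)\,]\big]\,.
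\end{split}
\end{align}
As in \citet[Sections 3 and 5.2]{wei2024}, $\tilde P$ is normalized and this $R$ is also the reward of $M$.

The policies $\pi^{open}$ and $\pi^{EFE}$ are optimal for the rewards $R$ and $R^{EFE}$, respectively, under the open-loop dynamics that send $b$ to its prediction $P(s'|b,a)$. These dynamics are used only for planning. Both policies are evaluated by (\ref{eq:return}).

\section{Analyzing Policies in Belief MDPs}\label{sec:tools}
We use two elementary facts. Complete proofs of these and all later statements are in the appendix.

\begin{lemma}\label{lem:cover}
(Covered policies are optimal) If $d^\sigma_P\le C\,d^\pi_P$ for some finite $C$, then $J_M(\sigma)=J_M(\pi)$.
\end{lemma}

Lemma \ref{lem:cover} is easiest to see when $\pi$ is deterministic. In that case $\sigma$ must copy the action of $\pi$ at every belief it reaches, so the two policies generate the same process.

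\begin{lemma}\label{lem:info}
(Reward bounds information gain) For all $b$ and $a$, $IG(b,a)\le -R(b,a)\le R_{max}$.
\end{lemma}

Lemma \ref{lem:info} holds because an informative observation is hard to predict, and so has a low expected log probability under any preference distribution.

\section{Performance Gaps in POMDPs}\label{sec:gaps}
We now state the theorem under its original hypotheses, and then show that the qualification on the EFE bound cannot be removed.

\subsection{Main Result: Both Performance Gaps Vanish}
The first hypothesis appears in the statement of Wei's theorem. The second collects Assumptions 5.3 and 5.4 of that paper.

\begin{assumption}\label{ass:ratio}
(Density ratio) There is a finite $C$ such that $\|d^{\tilde\pi}_P/d^\pi_P\|_\infty\le C$, that is, $d^{\tilde\pi}_P\le C\,d^\pi_P$, for both $\tilde\pi\in\{\pi^{open},\pi^{EFE}\}$.
\end{assumption}

\begin{assumption}\label{ass:rest}
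(Preferences and policy behavior) Write $b(\cdot|o)$ for the update of $b$ on a new observation, and $A^{\tilde\pi}=Q^{\tilde\pi}-V^{\tilde\pi}$ for the advantage function of $\tilde\pi$. Then:
\begin{enumerate}
\item $\E_{d^\pi_P}\big[\sum_s(b(s|o)-b(s))R(s,a)\big]\ge\E_{d^\pi_P}\big[IG(b,a)-IG(b(\cdot|o),a)\big]$.
\item $\epsilon_{\tilde\pi}:=\E_{d^\pi_P}\big[|A^{\pi^{open}}(b,a)|\big]\ge\E_{d^\pi_P}\big[|A^{\pi^{EFE}}(b,a)|\big]$.
\item $IG(b,a)\ge2$ on the supports of $d^\pi_P$, $d^{\pi^{open}}_P$ and $d^{\pi^{EFE}}_P$.
\end{enumerate}
\end{assumption}

The advantages may be computed either in $M$ or in each policy's planning model; our results hold under both readings. With $\epsilon_{IG}=\E_{d^\pi_P}[IG(b,a)]$, the bounds stated by \citet{wei2024} are
\begin{align}
J_M(\pi)-J_M(\pi^{open})&\le B^{open}:=\frac{\epsilon_{\tilde\pi}}{1-\gamma}+\frac{(C+1)\gamma R_{max}}{(1-\gamma)^2}\epsilon_{IG}\,,\label{eq:open}\\
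J_M(\pi)-J_M(\pi^{EFE})&\le B^{EFE}:=\frac{\epsilon_{\tilde\pi}}{1-\gamma}+\frac{(C+1)\gamma R_{max}}{(1-\gamma)^2}\epsilon_{IG}-\frac{C+1}{1-\gamma}\epsilon_{IG}\,.\label{eq:efebound}
\end{align}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:ratio} and \ref{ass:rest}, $J_M(\pi^{open})=J_M(\pi^{EFE})=J_M(\pi)$. Bound (\ref{eq:open}) always holds, and bound (\ref{eq:efebound}) holds if and only if $B^{EFE}\ge0$. In particular, (\ref{eq:efebound}) holds whenever
\begin{align}\label{eq:sign}
\gamma R_{max}\ge1-\gamma\,,
\end{align}
and (\ref{eq:sign}) is automatic for $\gamma\ge1/3$.
\end{theorem}

Theorem \ref{thm:main} gives up nothing relative to the original argument, which uses (\ref{eq:sign}) without stating it. In bounding the second term of its decomposition, that argument takes the factor $\gamma R_{max}+\gamma-1$ out of an absolute value. This step is valid exactly when (\ref{eq:sign}) holds.

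\subsection{Sharpness of the Condition}
Neither (\ref{eq:sign}) nor the threshold $1/3$ can be improved.

\begin{proposition}\label{prop:sharp}
(Counterexample) Let $h\ge2$ and $\gamma h<1-\gamma$. There is a POMDP with discount factor $\gamma$ and $R_{max}=h$ that satisfies Assumptions \ref{ass:ratio} and \ref{ass:rest} and violates (\ref{eq:efebound}).
\end{proposition}

Taking $h=2$ gives a counterexample for every $\gamma<1/3$. For a concrete instance, let an agent with one action and uniform preferences watch independent rolls of a fair eight-sided die, with $\gamma=1/4$. Its performance gap is $0$, while $B^{EFE}\approx-1.70$.

\section{Discussions}\label{sec:disc}
We consider how far the bounds depend on the density ratio, and what they say about epistemic value.

\subsection{Removing the Density Ratio}
In offline reinforcement learning, the usual coverage condition puts the optimal policy in the numerator of the ratio and a data distribution in the denominator \citep{rashidinejad2021}. Assumption \ref{ass:ratio} puts the optimal policy in the denominator, which is why it is so strong. One might expect the long proof to be needed once this assumption is weakened, for example to a ratio of belief marginals alone. For $\gamma\ge1/3$, however, the assumption can be dropped.

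\begin{proposition}\label{prop:free}
(Bounds without a density ratio) Assume only that $\gamma\ge1/3$ and $\epsilon_{IG}\ge2$. For every policy $\sigma$, and any non-negative values of $C$ and $\epsilon_{\tilde\pi}$,
\begin{align}\label{eq:free}
J_M(\pi)-J_M(\sigma)\le\frac{R_{max}-\epsilon_{IG}}{1-\gamma}\le B^{EFE}\le B^{open}\,.
\end{align}
\end{proposition}

Proposition \ref{prop:free} uses only Lemma \ref{lem:info}. It is thus a second proof of both bounds on the whole range of discount factors for which the original statement is true.

\subsection{Epistemic Value in Active Inference}
The difference $B^{open}-B^{EFE}$ does not measure a benefit of epistemic value. With Assumption \ref{ass:ratio} the two policies have equal returns, and in the setting of Proposition \ref{prop:free} every policy meets the smaller bound.

The bonus may still help in other settings, and several related works study its effect by other means. \citet{cooper2026} analyze closed-loop EFE as a belief-dependent reward, and \citet{kandemir2026} give regret bounds for information-driven agents that learn unknown dynamics. On the planning side, \citet{flaspohler2020} and \citet{laouar2026} bound the loss from planning in open loop only where the value of information is small.

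\section{Conclusion}
The performance gap theorem of \citet{wei2024} reduces to one telescoping sum and a sign check. Its open-loop bound holds as stated. Its EFE bound holds as stated for $\gamma\ge1/3$, and for smaller $\gamma$ it holds exactly when its right-hand side is non-negative. A theorem separating the EFE policy from the open-loop policy will need hypotheses that allow suboptimal actions.

\appendix
\section{Appendix}

\subsection{Proofs for Section \ref{sec:tools}}

\restate{Lemma \ref{lem:cover}}{If $d^\sigma_P\le C\,d^\pi_P$ for some finite $C$, then $J_M(\sigma)=J_M(\pi)$.}
\begin{proof}
The equality $Q(b,a)=V(b)$ holds on the support of $d^\pi_P$, and hence on the support of $d^\sigma_P$. Since $\gamma>0$, the latter contains every pair that $\sigma$ visits with positive probability at any time. So (\ref{eq:bellman}) gives $\E_\sigma[R(b_t,a_t)]=\E_\sigma[V(b_t)]-\gamma\,\E_\sigma[V(b_{t+1})]$ for all $t$. As $V$ is bounded,
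\begin{align*}
J_M(\sigma)=\sum_{t\ge0}\Big(\gamma^t\,\E_\sigma[V(b_t)]-\gamma^{t+1}\,\E_\sigma[V(b_{t+1})]\Big)=\E[V(b_0)]\,.
\end{align*}
The same computation applies to $\pi$.
\end{proof}

\restate{Lemma \ref{lem:info}}{For all $b$ and $a$, $IG(b,a)\le -R(b,a)\le R_{max}$.}
\begin{proof}
Draw $(s',o')$ from $P(s'|b,a)P(o'|s')$, and let $\Ent$ denote Shannon entropy. By (\ref{eq:terms}), $IG(b,a)$ is the mutual information of $s'$ and $o'$. Therefore
\begin{align*}
IG(b,a)=\Ent[o']-\Ent[o'|s']\le\Ent[o']\le\E[-\log\tilde P(o')]=-R(b,a)\le R_{max}\,,
\end{align*}
where the middle inequality is $\KL[P(o'|b,a)\,\|\,\tilde P(o')]\ge0$.
\end{proof}

\subsection{Proofs for Section \ref{sec:gaps}}

\restate{Theorem \ref{thm:main}}{Under Assumptions \ref{ass:ratio} and \ref{ass:rest}, both gaps are zero and (\ref{eq:open}) holds. Bound (\ref{eq:efebound}) is equivalent to $B^{EFE}\ge0$. This follows from (\ref{eq:sign}), which in turn follows from $\gamma\ge1/3$.}
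\begin{proof}
Both gaps are zero by Lemma \ref{lem:cover}, so each bound holds exactly when its right-hand side is non-negative. Both terms of $B^{open}$ are non-negative. Under (\ref{eq:sign}), so are both terms of
\begin{align}\label{eq:factor}
B^{EFE}=\frac{\epsilon_{\tilde\pi}}{1-\gamma}+(C+1)\,\frac{\gamma R_{max}-(1-\gamma)}{(1-\gamma)^2}\,\epsilon_{IG}\,.
\end{align}
Finally, Lemma \ref{lem:info} and item 3 of Assumption \ref{ass:rest} give $R_{max}\ge2$. If $\gamma\ge1/3$, then $\gamma R_{max}\ge2\gamma\ge1-\gamma$.
\end{proof}

\restate{Proposition \ref{prop:sharp}}{If $h\ge2$ and $\gamma h<1-\gamma$, some POMDP with discount factor $\gamma$ and $R_{max}=h$ satisfies both assumptions and violates (\ref{eq:efebound}).}
\begin{proof}
On a set of $n>e^h$ states, choose a distribution $q$ with full support and entropy $h$. One exists by continuity of entropy along the segment from a point mass to the uniform distribution. Take a single action, let the observation equal the state, and set $\mu=P(\cdot|s,a)=\tilde P=q$ for every $s$.

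Then $R\equiv-h$ and $IG\equiv h\ge2$. Thus item 3 of Assumption \ref{ass:rest} holds, and both sides of item 1 are zero. With one action, all policies coincide and all advantages vanish. Thus item 2 holds with $\epsilon_{\tilde\pi}=0$, and Assumption \ref{ass:ratio} holds with $C=1$. The performance gap is zero, but (\ref{eq:factor}) gives
\[
B^{EFE}=\frac{2h\,\big(\gamma h-(1-\gamma)\big)}{(1-\gamma)^2}<0\,.\qedhere
\]
\end{proof}

\subsection{Proofs for Section \ref{sec:disc}}

\restate{Proposition \ref{prop:free}}{If $\gamma\ge1/3$ and $\epsilon_{IG}\ge2$, then (\ref{eq:free}) holds for every policy $\sigma$ and all $C,\epsilon_{\tilde\pi}\ge0$.}
\begin{proof}
By (\ref{eq:return}) and Lemma \ref{lem:info}, $(1-\gamma)J_M(\pi)\le-\epsilon_{IG}$ and $(1-\gamma)J_M(\sigma)\ge-R_{max}$. Subtracting gives the first inequality of (\ref{eq:free}). Next, $\epsilon_{IG}\le R_{max}$ by Lemma \ref{lem:info}, and $\gamma\epsilon_{IG}/(1-\gamma)\ge1$ by hypothesis. Hence
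\[
0\le\frac{R_{max}-\epsilon_{IG}}{1-\gamma}
\le\frac{1}{1-\gamma}\left(\frac{\gamma\epsilon_{IG}}{1-\gamma}R_{max}-\epsilon_{IG}\right)
=\frac{\gamma R_{max}-(1-\gamma)}{(1-\gamma)^2}\,\epsilon_{IG}\,.
\]
By (\ref{eq:factor}), $B^{EFE}$ is obtained from this non-negative quantity by multiplying by $C+1\ge1$ and adding $\epsilon_{\tilde\pi}/(1-\gamma)\ge0$. This gives the second inequality. The third holds because $B^{open}-B^{EFE}=(C+1)\epsilon_{IG}/(1-\gamma)\ge0$.
\end{proof}

\end{document}
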